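\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in\oddsidemargin 0in\topmargin -.5in
\usepackage{amsmath,amssymb}\usepackage[colorlinks]{hyperref}
\newtheorem{thr}{Theorem}\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}\newtheorem{prp}{Proposition}
\newenvironment{prf}{\paragraph{Proof.}}{\hfill$\square$\medskip}
\newcommand\K{\mathbf K}\newcommand\I{\mathbf I}\newcommand\E{\mathbf E}
\newcommand\ch{\mathcal H}\newcommand\Ent{\mathrm{Ent}}\newcommand\per{\mathrm{per}\,}
\newcommand\lea{<^+}\newcommand\gea{>^+}\newcommand\lel{<^{\log}}

\begin{document}
\title{\vspace*{-3pc}Sharp Bounds on Counting and Compressing Latin Transversals in the Local Lemma Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose an $n\times n$ matrix contains no integer more than $k=\beta n$ times, where $\beta\leq 27/256$. We prove that it has at least $n!\,e^{-(1+o(1))\gamma(\beta)n}$ Latin transversals, where $\gamma(\beta)=1+\frac{1-\beta}{\beta}\ln(1-\beta)$. Random matrices show that the exponent is optimal as $k\to\infty$. Consequently, the worst-case Kolmogorov complexity of the simplest transversal in this range is $(1+o(1))\gamma(\beta)n\log e\pm O(\log n)$. For $k\leq (n-1)/16$ and large $n$, the term $4(k-1)$ in Epstein's compression bound can be lowered to $0.737k$, but not to $0.736k$.
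\end{abstract}

\section{Introduction}
This paper determines how far one of the compression bounds of Epstein \cite{Eps22} can be improved. The problem is {\sc Latin-Transversal}. An instance is an $n\times n$ integer matrix $A=(a_{ij})$, and a solution is a permutation $\tau$ for which the $n$ entries $a_{i\tau(i)}$ are different. Call $A$ \textit{$k$-bounded} if no integer fills more than $k$ cells, and \textit{$k$-regular} if every integer that occurs fills exactly $k$ cells. Erd\H{o}s and Spencer \cite{ES91} proved that $k$-bounded matrices have solutions when $k\leq(n-1)/16$, and \cite{BFPS11} raised the constant from $1/16$ to $27/256$. For $k$-regular matrices with $k\leq (n-1)/16$, Epstein obtains a solution of complexity
\begin{equation}\label{eq:old}
\K(\tau)\lel\K(n)+4(k-1)+\I(A;\ch).
\end{equation}
Here $\I(A;\ch)$ is the mutual information of $A$ with the halting sequence, defined in Section \ref{sec:tool}. The correct middle term is given by the function
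$$\gamma(\beta)=1+\frac{1-\beta}{\beta}\ln(1-\beta)=\frac\beta2+\frac{\beta^2}6+\frac{\beta^3}{12}+\cdots.$$
By Theorem \ref{thr:compress} in Section \ref{sec:compress},\\

\noindent\textbf{Theorem.} \textit{Let $1\leq k\leq 27n/256$ and $b=n\gamma(k/n)\log e$. Every $k$-bounded matrix has a Latin transversal of complexity at most $(1+o(1))b+O(\log n)$. Some $k$-bounded matrix $A$ with $\I(A;\ch)=O(\log n)$ has none of complexity below $b-O(1)$.}\\

Thus the best coefficient of $k$ in (\ref{eq:old}) is $16\gamma(1/16)\log e=0.7368\dots$, and the halting term can be exchanged for $O(\log n)$. The hard instances are random matrices. Most of the work goes into showing that no matrix is harder. This is a lower bound of van der Waerden type on the number of transversals. By Theorems \ref{thr:count} and \ref{thr:extremal},\\

\noindent\textbf{Theorem.} \textit{Let $k\leq 27n/256$ and $k/n\to\beta>0$. The least number of Latin transversals of a $k$-bounded matrix is $n!\,e^{-\gamma(\beta)n+o(n)}$. A sequence of $k$-regular matrices attains this value if and only if, for all but $o(n^2)$ cells, the entry of the cell occurs $o(n)$ times in its row and column.}\\

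The closest earlier count is due to Perarnau and Serra \cite{PS11}. For $\beta\leq1/12$ they give the lower bound $n!\,e^{-(1+16\beta)k/2}$, and they compute the expected count for random matrices. This settles the exponent when $k=o(n)$. They ask for exact bounds when $k$ is linear in $n$ \cite[Section 5]{PS11}. The theorem above gives the exact worst-case exponent for $\beta\leq27/256$.

The difficulty comes from integers that repeat $\Omega(n)$ times in one row or column. Without them, nearly complete transversals can be counted from below by random greedy methods (see \cite{GJKKL24}), and the entropy method gives upper bounds \cite{GL16,DDK26}. Chakraborti, Christoph, Hunter, Montgomery and Petrov \cite{CCHMP24} overcame such repetitions for the existence problem, proving that $n$-regular matrices have partial transversals of size $n-o(n)$. We borrow their plan of first matching rows and columns to their frequent entries and then running a semi-random process. To get a sharp count, we replace their first stage by a Gibbs distribution on matchings, and bound its entropy with the Schrijver--Gurvits permanent inequality. This also gives a counting form of their result for all $n$-bounded matrices (Theorem \ref{thr:partial}). The constant $27/256$ enters only when passing from partial transversals to complete ones.

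\tableofcontents

\section{Tools}\label{sec:tool}
We write $\log$ for the binary logarithm and $\Ent$ for Shannon entropy in nats. The prefix complexity is $\K$, the halting sequence is $\ch$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$. As in \cite{Eps22}, $\lea$ and $\gea$ hide an additive constant, and ${\lel}f$ means ${<}f+O(\log(f+2))$.

The integers occurring in $A$ are its \textit{symbols}, and a \textit{line} is a row or a column. Symbol $c$ occurs $k_c$ times in total and $k_{vc}$ times in line $v$. A \textit{diagonal} is a set of cells with no two in a line. It is \textit{Latin} if its symbols are different. Permutations are identified with diagonals of size $n$. Let $P_r=P_r(A)$ be the fraction of the $\binom nr^2(n-r)!$ diagonals of size $n-r$ that are Latin. So $A$ has $n!P_0$ Latin transversals. Deleting a random cell from a random diagonal shows that $P_r\leq P_{r+1}$.

For $x\in[0,1]$ let
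$$\psi(x)=x\gamma(x)=x+(1-x)\ln(1-x)=-\int_{1-x}^1\ln u\,du=\sum_{i\geq2}\frac{x^i}{i(i-1)}.$$
This function is continuous and superadditive, with $x^2/2\leq\psi(x)\leq x^2$ and $\psi(1)=1$. Define
$$\Phi(A)=\sum_c\psi(k_c/n)-\sum_{v,c}\psi(k_{vc}/n).$$
Since $\gamma$ is increasing and $\sum_ck_c/n=n$, every $k$-bounded matrix with $k\leq n$ has
\begin{equation}\label{eq:phi}
\Phi(A)\leq n\gamma(k/n)\leq n.
\end{equation}

\begin{thr}[\cite{Lev16}; {\cite[Theorem 1 and Lemma 2]{Eps22}}]\label{thr:el}
If $P$ is a computable probability and a fixed algorithm computes the finite set $D$ from $a$, then $\min_{x\in D}\K(x)\lel\K(P)-\log P(D)+\I(a;\ch)$.
\end{thr}

\begin{thr}[\cite{Gur11,GS14}, from \cite{Sch98}]\label{thr:gurvits}
If $W$ is a nonnegative square matrix and $X$ is a doubly stochastic matrix that vanishes wherever $W$ does, then
$$\ln\per W\geq\sum_{X_{ij}>0}\Big(X_{ij}\ln\frac{W_{ij}}{X_{ij}}+(1-X_{ij})\ln(1-X_{ij})\Big).$$
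\end{thr}

A \textit{fractional matching} of a graph $(V,E)$ is a vector $x\in[0,1]^E$ with $h_v=\sum_{Q\ni v}x_Q\leq1$ for all $v\in V$. Its Bethe entropy is
$$B(x)=\sum_{Q\in E}\big(x_Q-x_Q\ln x_Q+\psi(x_Q)\big)-\sum_{v\in V}\psi(h_v).$$
The next lemma assembles known ideas. For the Bethe bound on matchings see \cite{Lel17}. For the near independence of Gibbs distributions on matchings see \cite{KK97,vdB99}.

\begin{lmm}\label{lmm:match}
Let $(V,E)$ be a bipartite graph of maximum degree at most $\Delta$, with a rational fractional matching $x$. Let $L>0$ and $\rho=1-1/(1+\Delta e^L)$. There is a random matching $M$ with the following properties.
\begin{enumerate}
\item[(a)] $\Ent(M)\geq B(x)$.
\item[(b)] $\sum_{Q\in E}|\Pr[Q\in M]-x_Q|\leq(|V|+|E|)/L$.
\item[(c)] Let $D$ be an integer, and let vertices $u_1,\dots,u_q$ have pairwise distance more than $D$. If each event $\mathcal A_i$ depends only on which edge of $M$, if any, covers $u_i$, then $|\Pr[\bigcap_i\mathcal A_i]-\prod_i\Pr[\mathcal A_i]|\leq2q\rho^D$.
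\end{enumerate}
\end{lmm}
\begin{prf}
For $\theta\in\mathbb R^E$, give a matching $M$ the weight $\exp\sum_{Q\in M}\theta_Q$, and let $Z(\theta)$ be the total weight. We first show
\begin{equation}\label{eq:bethe}
\ln Z(\theta)\geq\langle\theta,x\rangle+B(x).
\end{equation}
Suppose $m=\sum_Qx_Q$ is an integer. Let $V_1,V_2$ be the sides of the graph, and let $b_i=|V_i|-m=\sum_{v\in V_i}(1-h_v)$. Index the rows of a square matrix by $V_1$ and $b_2$ dummies, and its columns by $V_2$ and $b_1$ dummies. At an edge $Q$ put $W=e^{\theta_Q}$ and $X=x_Q$. Between $v\in V_i$ and a dummy put $W=1$ and $X=(1-h_v)/b_i$. All other entries are zero.

Then $X$ is doubly stochastic of order $m+b_1+b_2$, and $\per W\leq b_1!\,b_2!\,Z(\theta)$. Apply Theorem \ref{thr:gurvits}, write $(1-X)\ln(1-X)=\psi(X)-X$, and drop the nonnegative terms $\psi(X)$ at the dummies. This gives
$$\ln\per W\geq\langle\theta,x\rangle+\sum_Q\big(\psi(x_Q)-x_Q\ln x_Q\big)-m-\sum_v(1-h_v)\ln(1-h_v)+\sum_i(b_i\ln b_i-b_i).$$
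As $\sum_vh_v=2m$, Stirling's formula gives (\ref{eq:bethe}) up to an error $O(\ln(|V|+2))$. Now apply this to $j$ disjoint copies of the graph, with $jm$ an integer, divide by $j$, and let $j\to\infty$. This removes both the error and the assumption on $m$.

Let $\theta$ minimize $\ln Z(\theta)-\langle\theta,x\rangle$ over $[-L,L]^E$. Draw $M$ in proportion to its weight, and let $y_Q=\Pr[Q\in M]$. The gradient of the objective is $y-x$. So $\theta_Q=-L$ if $y_Q>x_Q$, and $\theta_Q=L$ if $y_Q<x_Q$. Therefore
$$\Ent(M)=\ln Z(\theta)-\langle\theta,y\rangle\geq B(x)+L\|y-x\|_1.$$
This gives (a). It also gives (b), because $\Ent(M)\leq|E|$ and $B(x)\geq-|V|$.

For (c), let $M'$ be an independent copy of $M$. Exchanging $M$ and $M'$ on the component of $u_1$ in $M\triangle M'$ is a measure-preserving involution. Hence $|\Pr[\bigcap_i\mathcal A_i]-\Pr[\mathcal A_1]\Pr[\bigcap_{i>1}\mathcal A_i]|$ is at most the probability that this component contains another $u_i$. In that case an alternating path of $D$ edges starts at $u_1$, beginning in $M$ or in $M'$. Reveal such a path edge by edge. Given some of its edges, each matching has the Gibbs distribution on the graph with their endpoints deleted. There, any given vertex is uncovered with probability at least $1/(1+\Delta e^L)$. So each of the two paths exists with probability at most $\rho^D$. Induction on $q$ finishes the proof.
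\end{prf}

The second lemma is the usual uniqueness argument for a mean-field hierarchy.

\begin{lmm}\label{lmm:chaos}
For all $\Lambda,\delta>0$ there is $\sigma=\sigma(\Lambda,\delta)\in(0,1]$ with the following property. If nondecreasing functions $a_1,a_2,\ldots:[0,1]\to[0,1]$ satisfy $a_q(t)\leq\sigma q^2+\Lambda q\int_0^ta_{q+2}$ for all $q$ and $t$, then $a_3(1)\leq\delta$.
\end{lmm}
\begin{prf}
Take the supremum of $a_q(t)$ over all families satisfying the inequalities, and let $\bar a_q(t)$ be its limit as $\sigma\downarrow0$. By dominated convergence, $\bar a_q(t)\leq\Lambda q\int_0^t\bar a_{q+2}$. Suppose every $\bar a_q$ vanishes on $[0,t_0]$, as is true for $t_0=0$. For $t_0\leq t\leq \min(1,t_0+1/(4\Lambda))$, iterating $j$ times gives
$$\bar a_q(t)\leq\frac{q(q+2)\cdots(q+2j-2)}{4^j\,j!}\leq\binom{q+j}{j}2^{-j},$$
which tends to $0$ as $j\to\infty$. After finitely many such steps, $\bar a_3(1)=0$.
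\end{prf}

The last tool is the local lemma argument of \cite{ES91}, with the constant of \cite{BFPS11}. We prove it because we need the intermediate inequalities.

\begin{lmm}\label{lmm:lll}
Let $A$ be $k$-bounded, with $\beta=k/n\leq27/256$. Let $\mu=1+256\beta/81\leq4/3$. Then
\begin{enumerate}
\item[(a)] $P_0\geq e^{-\mu^4k/2}$,
\item[(b)] $P_r\leq\mu^{2r}P_0$ for all $r$,
\item[(c)] a uniformly random Latin transversal contains any given cell with probability at most $\mu^2/n$.
\end{enumerate}
\end{lmm}
\begin{prf}
A \textit{conflict} is a diagonal of two cells with the same symbol. Let $\pi$ be a uniformly random permutation. For a set $X$ of lines, let $\mathcal E_X$ be the event that $\pi$ contains no conflict disjoint from all lines of $X$, and let $p(X)=\Pr[\mathcal E_X]$. If $X$ contains all lines that meet a diagonal $Y$, then
\begin{equation}\label{eq:lop}
\Pr[\mathcal E_X\mid Y\subseteq\pi]\leq p(X).
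\end{equation}
To see this, insert the cells $(i,j)$ of $Y$ into $\pi$ one at a time, by exchanging the values at $i$ and $\pi^{-1}(j)$. The result is uniform among the permutations containing $Y$, and only cells in lines of $X$ have been removed.

We prove $p(X\cup\{v\})\leq\mu\,p(X)$, for $v\notin X$, by downward induction on $|X|$. Let $N\leq n(k-1)$ be the number of conflicts that meet $v$ and no line of $X$. Each of them meets three further lines. By (\ref{eq:lop}) and the induction hypothesis, the probability that it lies in $\pi$ while $\mathcal E_{X\cup\{v\}}$ holds is at most $\mu^3p(X\cup\{v\})/(n(n-1))$. So
\begin{equation}\label{eq:step}
p(X)\geq(1-y)\,p(X\cup\{v\}),\qquad y=\frac{\mu^3N}{n(n-1)}\leq\beta\mu^3\leq1-\frac1\mu.
\end{equation}
The last inequality holds because $\beta\mu^4\leq256\beta/81=\mu-1$. This completes the induction.

For (a), add the rows to $X$ one by one. Each of the at most $n^2(k-1)/2$ conflicts is counted once, so the numbers $y$ in (\ref{eq:step}) sum to at most $\mu^3k/2$. Each satisfies $-\ln(1-y)\leq y/(1-y)\leq\mu y$.

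Now let $X$ consist of $r$ rows and $r$ columns. By (\ref{eq:lop}), the fraction of Latin diagonals among the $(n-r)!$ diagonals of size $n-r$ that avoid $X$ is at most $p(X)\leq\mu^{2r}P_0$. Averaging over $X$ gives (b), and the case $r=1$ gives (c).
\end{prf}

\section{Bounds}
We first count partial transversals, then complete ones. We then identify the extremal regular matrices and derive the compression bounds.

\subsection{{\sc Partial-Transversal}}\label{sec:partial}
The goal of {\sc Partial-Transversal} is to find a Latin diagonal with almost $n$ cells. The following proposition, which is the main step of the paper, provides a random solution of high entropy. In it and its proof, $O(\cdot)$ hides absolute constants only.

\begin{prp}\label{prp:main}
Let $0<\eta\leq1/2$ and let $n$ be large in terms of $\eta$. Every $n$-bounded $n\times n$ matrix $A$ has a random Latin diagonal $S$ with
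$$\E|S|\geq n-O(\eta n),\qquad\Ent(S)\geq\E|S|\ln n-n-\Phi(A)-O(\eta n).$$
\end{prp}
\begin{prf}
We match lines to their frequent symbols using Lemma \ref{lmm:match}, and then choose cells by a random greedy process. When the entropies of the two stages are added, every line and symbol will pay $\psi$ of its total load, however that load is divided between the stages.

\paragraph{Step 1: Constants.}
As long as two symbols each occur at most $\eta n$ times, merge them. This creates no new Latin diagonal, and merged symbols occur at most $2\eta n\leq n$ times. The first sum in $\Phi$ grows by at most $2\eta n$, and the second does not decrease. So we may assume there are at most $n/\eta+1$ symbols.

For $0<\kappa\leq\eta$ define
$$\Delta=2/\kappa,\qquad\omega=5/\kappa,\qquad\xi=\eta^2/\omega,\qquad\zeta=\xi/\omega,\qquad\sigma=\sigma(\zeta^{-3},\zeta^5).$$
Let $\rho$ be as in Lemma \ref{lmm:match} with $L=1/\zeta$, and let $D$ be the least integer with $\rho^D\leq\sigma/4$. Put
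$$J=(\Delta+1)^{D+1},\qquad\kappa'=\sigma\zeta^3/(4J)<\kappa.$$
The \textit{frequency} of a cell with symbol $c$ is the larger value of $k_{vc}$ over its two lines $v$. The cell is \textit{heavy} if its frequency is at least $\kappa n$, and \textit{light} if it is less than $\kappa'n$. Among the first $\lceil1/\eta\rceil$ terms of the sequence $\eta,\eta',\eta'',\dots$ there is a value $\kappa$ for which at most $\eta n^2$ cells are neither heavy nor light. Fix this $\kappa$. All constants now lie in a finite set determined by $\eta$, so $n$ is large compared with them.

\paragraph{Step 2: The matching.}
Let $V$ be the set of lines and symbols. Put $d_v=1$ for a line and $d_c=k_c/n$ for a symbol. Let $E$ be the set of line--symbol pairs $\{v,c\}$ with $k_{vc}\geq\kappa n$. The graph $\Gamma=(V,E)$ is bipartite, has degrees at most $\Delta$, and satisfies $|V|+|E|\leq\omega n$.

Assign each heavy cell to the edge formed by its row and its symbol, if that edge exists, and otherwise to the edge formed by its column and its symbol. Let $nx_Q$ be the number of cells assigned to $Q$. Then $x$ is a fractional matching, with $h_v\leq d_v$.

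A symbol is adjacent to at most $1/\kappa$ rows, so $0\leq k_{vc}-nx_Q\leq1/\kappa$ for $Q=\{v,c\}\in E$. The pairs outside $E$ contribute at most $2\kappa n$ to $\sum\psi(k_{vc}/n)$. By the uniform continuity of $\psi$, for large $n$,
\begin{equation}\label{eq:loads}
\sum_{v\in V}\psi(d_v)-\sum_{Q\in E}\psi(x_Q)\leq2n+\Phi(A)+3\eta n.
\end{equation}
Let $M$ be the random matching of $\Gamma$ given by Lemma \ref{lmm:match} with $L=1/\zeta$.

\paragraph{Step 3: Nodes and pruning.}
Call the elements of $V\cup E$ \textit{nodes}. Initially, a vertex is \textit{active} if $M$ does not cover it, and an edge is active if it belongs to $M$. Let $\alpha_w$ be the probability that node $w$ is initially active. Its target value is $\bar\alpha_v=1-h_v$ for a vertex and $\bar\alpha_Q=x_Q$ for an edge. By Lemma \ref{lmm:match}(b),
\begin{equation}\label{eq:marg}
\sum_w|\alpha_w-\bar\alpha_w|\leq3\xi n.
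\end{equation}

Each light or heavy cell $s$ gets a set $N(s)$ of nodes. For a light cell, $N(s)$ consists of its row, column and symbol. For a heavy cell assigned to $Q$, it consists of $Q$ and the line of $s$ that is not in $Q$. Since $M$ is a matching, cells whose node sets are pairwise disjoint and initially active form a Latin diagonal.

Any two nodes lie together in at most $\kappa'n$ of the sets $N(s)$. Indeed, a line and a symbol occur together only for light cells, and any other pair of nodes determines the cell.

The \textit{anchor} of a vertex is itself, and the anchor of an edge is its line. Two nodes are \textit{close} if their anchors have distance at most $D$ in $\Gamma$. Each node is close to at most $J$ nodes, counting itself. A set of nodes is \textit{scattered} if no two different members are close.

We now discard some cells. Let $n\ell_w$ be the number of remaining cells $s$ with $w\in N(s)$. First discard the cells that are neither heavy nor light. From then on,
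$$\ell_w\leq\bar\ell_w\leq\bar\alpha_w,\qquad\text{where }\bar\ell_v=d_v-h_v\text{ and }\bar\ell_Q=x_Q.$$
Second, discard the cells for which $N(s)$ is not scattered. There are at most $\omega n\cdot J\cdot\kappa'n\leq\xi n^2$ of them. Third, for each node $w$, discard at most $n(|\alpha_w-\bar\alpha_w|+\zeta)+1$ cells to ensure
\begin{equation}\label{eq:slack}
\ell_w\leq\max(\alpha_w-\zeta,0).
\end{equation}
By (\ref{eq:marg}), the second and third rounds together discard at most $6\xi n^2$ cells. So $n^2-O(\eta n^2)$ cells remain. From now on, $s$ ranges over these cells and $\ell_w$ has its final value.

\paragraph{Step 4: The greedy process.}
For $t\in[0,1]$ let $p_w(t)=\alpha_w-t\ell_w$. By (\ref{eq:slack}), $p_w(t)\geq\zeta$ whenever $\ell_w>0$. Independently of $M$ and of the other cells, give each cell $s$ a Poisson clock on $[0,1]$ with rate
$$\lambda_s(t)=\frac1n\prod_{w\in N(s)}\frac1{p_w(t)}\leq\frac{\zeta^{-3}}n.$$
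If the clock rings while all nodes of $N(s)$ are active, we accept $s$ and make these nodes inactive. The set $S$ of accepted cells is a Latin diagonal.

For a set $U$ of nodes, let $F_t(U)$ be the probability, over $M$ and the clocks, that all of $U$ is active at time $t$. Let $G_t(U)=\prod_{w\in U}p_w(t)$. We claim that
\begin{equation}\label{eq:indep}
|F_t(U)-G_t(U)|\leq\zeta^5\qquad\text{for all }t\text{ and all scattered }U\text{ with }|U|\leq3.
\end{equation}
Let $a_q(t)$ be the maximum of $|F_{t'}(U)-G_{t'}(U)|$ over $t'\leq t$ and scattered $U$ with $|U|\leq q$. Lemma \ref{lmm:match}(c) gives $a_q(0)\leq2q\rho^D$. For such a set $U$,
$$\frac d{dt}F_t(U)=-\!\!\sum_{s:\,N(s)\cap U\neq\emptyset}\!\!\lambda_s(t)F_t(U\cup N(s)),\qquad\frac d{dt}G_t(U)=-\sum_{w\in U}\ \sum_{s:\,w\in N(s)}\frac{G_t(U\setminus\{w\})}n.$$
Call a pair $(w,s)$ with $w\in U\cap N(s)$ \textit{good} if $U\cap N(s)=\{w\}$ and $U\cup N(s)$ is scattered. There are at most $qn$ good pairs. For each of them, the term in the second sum equals $\lambda_s(t)G_t(U\cup N(s))$.

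If $(w,s)$ is not good, then $N(s)$ contains a second node that is close to a node of $U$. So there are at most $q^2J\kappa'n$ such pairs, and each contributes at most $\zeta^{-3}/n$ to either sum. Subtracting the two equations and integrating,
$$a_q(t)\leq2q\rho^D+2q^2J\kappa'\zeta^{-3}+\zeta^{-3}q\int_0^ta_{q+2}\leq\sigma q^2+\zeta^{-3}q\int_0^ta_{q+2}.$$
Lemma \ref{lmm:chaos} now gives (\ref{eq:indep}).

The probability density of accepting $s$ at time $t$ is $\nu_s(t)=\lambda_s(t)F_t(N(s))$. By (\ref{eq:indep}),
\begin{equation}\label{eq:rate}
|n\nu_s(t)-1|\leq\zeta^2.
\end{equation}
Thus $\E|S|=\sum_s\int_0^1\nu_s\geq n-O(\eta n)$, which is the first assertion.

\paragraph{Step 5: Entropy.}
Fix $M$, and let $I_s(t)$ indicate that all of $N(s)$ is active at time $t$. An outcome of the process is the set $S$ together with its acceptance times $(t_s)\in[0,1]^S$. A possible outcome has density
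$$\prod_{s\in S}\lambda_s(t_s)\cdot\exp\Big(-\sum_s\int_0^1\lambda_s(t)I_s(t)\,dt\Big).$$
The expectation of minus the logarithm of this density is $\Ent(S|M)$ plus the conditional differential entropy of the times. The latter is at most $0$, because $[0,1]^S$ has volume $1$. Using (\ref{eq:rate}) and $\zeta^2\ln(1/\zeta)\leq\eta$,
\begin{align}
\Ent(S|M)&\geq\sum_s\int_0^1\nu_s(t)\Big(\ln n+1+\sum_{w\in N(s)}\ln p_w(t)\Big)dt\nonumber\\
&\geq\E|S|\ln n+n+\sum_w\int_{\alpha_w-\ell_w}^{\alpha_w}\ln u\,du-O(\eta n).\label{eq:cond}
\end{align}
The interval $[\alpha_w-\ell_w,\alpha_w]$ lies inside $[\bar\alpha_w-\bar\ell_w,\bar\alpha_w]$, except for a set of measure at most $|\alpha_w-\bar\alpha_w|$. The integral of $-\ln u$ over a subset of $[0,1]$ of measure $y$ is at most $y\ln(e/y)\leq2\sqrt y$. By (\ref{eq:marg}) and Cauchy--Schwarz, we can therefore put bars on $\alpha_w$ and $\ell_w$ in (\ref{eq:cond}) at a cost of at most $2n\sqrt{3\omega\xi}=O(\eta n)$. The barred integrals sum to
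$$\sum_{v\in V}\big(\psi(h_v)-\psi(d_v)\big)+\sum_{Q\in E}(x_Q\ln x_Q-x_Q)=-B(x)-\sum_{v\in V}\psi(d_v)+\sum_{Q\in E}\psi(x_Q).$$
Adding $\Ent(M)\geq B(x)$ and using (\ref{eq:loads}),
$$\Ent(M,S)\geq\E|S|\ln n-n-\Phi(A)-O(\eta n).$$

It remains to remove $M$. Let $M^*$ be the set of edges still active at time $1$. Then $S$ and $M^*$ determine $M$. At most $6\xi n^2$ heavy cells were discarded, so (\ref{eq:indep}) and (\ref{eq:marg}) give
$$\E|M^*|\leq\sum_{Q\in E}(\alpha_Q-\ell_Q+\zeta^5)=O(\xi n).$$
A bit with mean $y$ has entropy at most $y\ln(e/y)\leq2\sqrt y$. By Cauchy--Schwarz again, $\Ent(M^*)=O(n\sqrt{\omega\xi})=O(\eta n)$. The inequality $\Ent(S)\geq\Ent(M,S)-\Ent(M^*)$ finishes the proof.
\end{prf}

\begin{cor}\label{cor:sum}
Let $z,\epsilon\in(0,1)$ and let $n$ be large in terms of them. Every $n$-bounded matrix $A$ satisfies
$$\sum_{r=0}^n\binom nr^2z^{2r}P_r\geq e^{-\Phi(A)-\epsilon n}.$$
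\end{cor}
\begin{prf}
Give a Latin diagonal $Y$ the weight $g(Y)=n^{-|Y|}(z^2/e)^{n-|Y|}$. By Jensen's inequality and Proposition \ref{prp:main}, with $\eta$ small in terms of $z$ and $\epsilon$,
$$\ln\sum_Yg(Y)\geq\Ent(S)+\E\ln g(S)\geq-n-\Phi(A)-\epsilon n/2.$$
On the other hand, $(n-r)!\leq n!(e/n)^r$, so $\sum_Yg(Y)\leq\frac{n!}{n^n}\sum_r\binom nr^2z^{2r}P_r$. Finally, $n!/n^n\leq ne^{1-n}$.
\end{prf}

\begin{thr}\label{thr:partial}
Let $\epsilon\in(0,1)$ and let $n$ be large in terms of $\epsilon$. Every $n$-bounded matrix $A$ has $P_{\lceil\epsilon n\rceil}\geq e^{-\Phi(A)-\epsilon n}\geq e^{-(1+\epsilon)n}$.
\end{thr}
\begin{prf}
Choose $z$ with $(1+z)^2\leq e^{\epsilon/3}$ and $4z^{2\epsilon}\leq e^{-2}$, and apply Corollary \ref{cor:sum} with $\epsilon/3$. The terms with $r\leq\lceil\epsilon n\rceil$ sum to at most $e^{\epsilon n/3}P_{\lceil\epsilon n\rceil}$. The other terms sum to at most $4^nz^{2\epsilon n}\leq e^{-2n}$, which is less than $\frac12e^{-\Phi(A)-\epsilon n/3}$ by (\ref{eq:phi}).
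\end{prf}

\subsection{{\sc Latin-Transversal}}\label{sec:count}
We now count complete transversals. Take $\lfloor n^2/k\rfloor$ symbols with $k$ copies each, and one more symbol to fill the remainder if there is one. Let $A_{n,k}$ be a uniformly random arrangement of these $n^2$ entries. It is $k$-bounded, and it is $k$-regular when $k$ divides $n^2$. Part 3 below is essentially the computation in \cite[Theorem 4]{PS11}.

\begin{thr}\label{thr:count}
Let $\epsilon>0$, let $n$ be large in terms of $\epsilon$, and let $1\leq k\leq27n/256$. Put $\beta=k/n$.
\begin{enumerate}
\item Every $k$-bounded matrix $A$ has $P_0(A)\geq e^{-\Phi(A)-\epsilon n}$.
\item Every $k$-bounded matrix $A$ has $P_0(A)\geq e^{-(1+\epsilon)\gamma(\beta)n}$.
\item A fixed permutation is a Latin transversal of $A_{n,k}$ with probability at most $e^{2-\gamma(\beta)n}$. So some $k$-bounded matrix has $P_0\leq e^{2-\gamma(\beta)n}$.
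\end{enumerate}
\end{thr}
\begin{prf}
By Lemma \ref{lmm:lll}(b), the sum in Corollary \ref{cor:sum} is at most $(1+4z/3)^{2n}P_0$. Taking $z$ small proves part 1.

For part 2, let $\mu$ be as in Lemma \ref{lmm:lll}. If $\mu^4\leq1+\epsilon$, use Lemma \ref{lmm:lll}(a) and $\gamma(\beta)\geq\beta/2$. Otherwise $\gamma(\beta)\geq\gamma_0$ for some $\gamma_0>0$ that depends only on $\epsilon$. Then use (\ref{eq:phi}) and part 1 with $\epsilon\gamma_0$ in place of $\epsilon$.

For part 3, reveal the entries along the permutation. After $i$ different symbols have appeared, at most $n^2-(i-1)k$ of the $n^2-i$ remaining entries carry a new symbol. So the probability is at most
$$\prod_{i=1}^{n-1}\frac{n^2-(i-1)k}{n^2-i}\leq e\cdot\exp\int_0^{n-2}\ln(1-\beta u/n)\,du\leq\frac{e}{(1-\beta)^2}\,e^{-\gamma(\beta)n}\leq e^{2-\gamma(\beta)n}.$$
Here we used $\int_0^1\ln(1-\beta t)\,dt=-\gamma(\beta)$.
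\end{prf}

\subsection{{\sc Extremal-Matrices}}
Repetition inside lines is measured by $R(A)=\sum_{v,c}(k_{vc}/n)^2$. This is the average, over all cells, of the number of times the cell's symbol occurs in its row plus the number of times it occurs in its column. So $R(A)=o(n)$ exactly when all but $o(n^2)$ cells have frequency $o(n)$. The next theorem shows that $R(A)$ governs how far a regular matrix is from the minimum. The upper bound uses the random-order entropy method, as in \cite{GL16,DDK26}.

\begin{thr}\label{thr:extremal}
Uniformly over $k$-regular matrices $A$ with $\beta=k/n\leq27/256$,
$$\tfrac12R(A)-o(n)\leq\ln P_0(A)+\gamma(\beta)n\leq R(A)+O(\log n).$$
\end{thr}
\begin{prf}
Since $\psi(x)\geq x^2/2$, we have $\Phi(A)\leq\gamma(\beta)n-R(A)/2$. So the lower bound follows from part 1 of Theorem \ref{thr:count}.

Let $\tau$ be a uniformly random Latin transversal. Give the rows independent uniform times $t_i\in[0,1]$, and reveal $\tau$ in that order. Let $N_i$ be the number of cells of row $i$ whose column and symbol have not been used by earlier rows. By the chain rule, $\ln(n!P_0)\leq\sum_i\E\ln N_i$.

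Call a cell \textit{exposed} if it has the same symbol as a cell of $\tau$ but shares no line with that cell. By regularity and Lemma \ref{lmm:lll}(c), the expected number of exposed cells is at least
$$nk-\frac{16}{9n}\sum_{v,c}k_{vc}^2=(\beta-y)n^2,\qquad\text{where }y=\frac{16R(A)}{9n}.$$
Fix $\tau$ and $t_i=t$. A cell of row $i$ outside $\tau$ is counted in $N_i$ with probability at most $1-t$. If it is exposed, the probability is $(1-t)^2$, because $\tau$ uses its column and its symbol in two different rows other than $i$. Hence
$$\frac1n\sum_i\E[N_i\mid t_i=t]\leq1+n(1-t)(1-\beta t+yt)\leq(2+n(1-t))(1-\beta t)\Big(1+\frac{yt}{1-\beta}\Big).$$
Apply Jensen's inequality and integrate over $t$ to get
$$\ln(n!P_0)\leq\ln n!+O(\log n)-\gamma(\beta)n+\frac{yn}{2(1-\beta)}.$$
The last term is at most $R(A)$, because $1-\beta\geq8/9$.
\end{prf}

\subsection{{\sc Transversal-Compression}}\label{sec:compress}
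We return to the complexity of the simplest Latin transversal.

\begin{thr}\label{thr:compress}
Let $\epsilon>0$, let $n$ be large in terms of $\epsilon$, and let $1\leq k\leq27n/256$. Put $b=n\gamma(k/n)\log e$. For a matrix $A$, let $\K_{\min}(A)$ be the least complexity of a Latin transversal of $A$.
\begin{enumerate}
\item Every $k$-bounded matrix $A$ satisfies both
$$\K_{\min}(A)\lel\K(n)+(1+\epsilon)b+\I(A;\ch)\qquad\text{and}\qquad\K_{\min}(A)\leq(1+\epsilon)b+O(\log n).$$
\item With probability at least $1/2$, the random matrix $A=A_{n,k}$ satisfies both
$$\K_{\min}(A)\gea b\qquad\text{and}\qquad\I(A;\ch)\lea\K(n,k).$$
\end{enumerate}
\end{thr}
\begin{prf}
By Theorem \ref{thr:count}, $P_0(A)\geq2^{-(1+\epsilon)b}$. Theorem \ref{thr:el}, with the uniform measure on permutations, gives the first bound of part 1.

Up to renaming symbols there are at most $n^{2n^2}$ matrices. Draw $\lceil3n^22^{(1+\epsilon)b}\ln n\rceil$ independent random permutations. A given $k$-bounded matrix has no Latin transversal among them with probability at most $n^{-3n^2}$. So some list of this length serves all $k$-bounded matrices. The first shortest list that does so can be computed from $(n,k)$ by exhaustive search. A transversal is then described by $n$, $k$ and its position in the list, which gives the second bound.

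For part 2, at most $2^{b-5}$ permutations have complexity at most $b-5$. By part 3 of Theorem \ref{thr:count}, one of them is a Latin transversal of $A_{n,k}$ with probability at most $e^2/32<1/4$. Let $P$ be the distribution of $A_{n,k}$. Then $\K(A)\lea\K(n,k)-\log P(A)$, so by Kraft's inequality,
$$\sum_AP(A)2^{\I(A;\ch)}\leq O(2^{\K(n,k)})\sum_A2^{-\K(A|\ch)}=O(2^{\K(n,k)}).$$
By Markov's inequality, $\I(A;\ch)\lea\K(n,k)$ with probability at least $3/4$.
\end{prf}

\begin{cor}
Let $c^*=16\gamma(1/16)\log e=0.7368\dots$. Consider the statement that, for large $n$, every $k$-regular matrix with $k\leq(n-1)/16$ has a Latin transversal $\tau$ with
$$\K(\tau)\lel\K(n)+ck+\I(A;\ch).$$
It is true for every $c>c^*$ and false for every $c<c^*$.
\end{cor}
\begin{prf}
The ratio $b/k=(\gamma(\beta)/\beta)\log e$ is increasing in $\beta=k/n$, so $b\leq c^*k$. Part 1 of Theorem \ref{thr:compress} therefore gives the statement for $c>c^*$.

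Now let $k=j^2$ and $n=j(16j+1)$, with $j\to\infty$. Then $k$ divides $n^2$, $k\leq(n-1)/16$, and $b/k\to c^*$. Part 2 gives $k$-regular matrices with $\K_{\min}(A)\geq(c^*-o(1))k$ and $\K(n)+\I(A;\ch)=O(\log k)$. These refute the statement for $c<c^*$.
\end{prf}

\end{document}
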